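# One Partition for All Wasserstein Distances: A Sharp Trade-off for Homogeneity Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Homogeneity Partition (WHOMP) of Xu and Strohmer splits $N$ units into equal arms, each close to the whole sample in the distance $\mathcal W_2$. We ask whether one partition can be nearly optimal for several distances $\mathcal W_p$ at once. Any two exponents can be served within a factor 2, but three can conflict. We determine the worst-case cost of this conflict for every set of exponents. In particular, every data set in every metric space has a partition within a factor $O(N^{1/8})$ of optimal for all $p\in[1,\infty]$ simultaneously. For each fixed number of arms this order is sharp, already in the plane and for $p\in\{1,2,\infty\}$. For these three exponents, loss factors $R_1,R_2,R_\infty$ can be guaranteed, up to constants, exactly when $R_1R_2^2R_\infty\gtrsim\sqrt N$. The partitions are built by splicing together common transversals of several balanced clusterings.

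## 1 Introduction

Your trial has recruited its patients, and three colleagues are advising you on how to divide them. The first expects a gently varying response and wants the arms balanced in $\mathcal W_1$. The second wants $\mathcal W_2$. The third fears a side effect that sets in abruptly at an unknown covariate value, and insists on $\mathcal W_\infty$. You can divide the patients only once. It turns out that you can always satisfy two of the three. This paper works out what it costs to listen to all of them.

### 1.1 Motivation

Xu and Strohmer [1] choose the arms of a trial by minimizing their average squared $\mathcal W_2$ distance from the sample. Their algorithms compute a balanced K-means clustering and give each arm one unit from each cluster. They remark that other distances may suit other applications. They also observe that their construction leaves many partitions to choose from, and they use this freedom to trade off subgroup means against subgroup variances.

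Together, these two observations suggest a question:

> *Can the freedom in a homogeneity partition be used to serve every Wasserstein distance at once, so that the exponent need not be chosen?*

We compare a single partition with the optimum for each exponent on the same data. Our contributions are as follows.

- **Baselines** (Section 3). The construction of [1] guarantees a factor $O(N^{1/2})$ for all exponents, and its randomized version can lose that much. Crossing two clusterings by König's theorem gives $O(N^{1/4})$.
- **Attainable trade-offs** (Theorem 4.1). Prescribed loss factors are attainable whenever they satisfy one inequality for each triple of exponents. This gives $O(N^{1/8})$ for all exponents, with a constant independent of the metric space and the number of arms.
- **Sharpness** (Theorem 4.2). Each of these inequalities is necessary, up to a constant depending only on the number of arms.
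- **Algorithm** (Section 5). Given the clusterings, the partition is computed in polynomial time.

### 1.2 Related Work

Different exponents already appear in experimental design. Kallus [2] derives matching by total distance from a Lipschitz outcome model, whereas threshold blocking [3] controls the largest distance within a block. Cytrynbaum [4] proves minimax rates for matched pairs over Hölder classes. Recent algorithms for balanced K-means [5] and anticlustering [6] address squared distances. Trade-offs of other kinds have been studied between diversity and dispersion [7] and between balance and robustness [8]. We know of no earlier result comparing one partition with the optimal homogeneity partitions for several exponents.

Our question is an instance of all-norm approximation [9, 10]. Constant factors are possible for load balancing [9] and correlation clustering [11], while $k$-median and $k$-center are incompatible [12]. Homogeneity partitions behave differently from both, since any two exponents are compatible and three need not be.

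Several ingredients are classical. Common transversals of two partitions come from König's edge-colouring theorem [13]. The contrast between two and three stratifications is familiar from controlled selection [14]. Splitting a vector into large and small entries is the basic step of real interpolation [15], and our planar example uses a von Koch curve as in Assouad [16]. The new steps are the splicing of assignments, the choice of exponents at which to splice, and the matching lower bounds.

We do not rely on the exact characterization of optimal partitions stated in [1, Theorem 4.1]. We need only a factor-2 comparison, which we prove for every $p$.

### 1.3 Preliminaries and Notation

The data $x_1,\dots,x_N$ lie in a metric space $(\mathcal X,d)$, and repetitions are allowed. There are $c\ge2$ arms of size $K$, so $N=Kc$. An *assignment* is a map $\chi:[N]\to[c]$ whose fibres, the arms, have size $K$. We write $X$ for the empirical law of the data and $X_q$ for that of arm $q$. The norm $\|\cdot\|_p$ is the unnormalized $\ell^p$ norm, and $1/\infty=0$.

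By Birkhoff's theorem, for every $p\in[1,\infty]$,
$$N^{1/p}\,\mathcal W_p(X_q,X)=\min_T\big\|\big(d(x_i,x_{T(i)})\big)_{i\in[N]}\big\|_p, \tag{1}$$
where $T$ ranges over the $c$-to-one maps from $[N]$ onto arm $q$. We also use the norm comparison
$$\|r\|_{1/\theta}\le N^{(\theta-\alpha)_+}\|r\|_{1/\alpha}\qquad(r\in\mathbb R^N,\ \theta,\alpha\in[0,1]). \tag{2}$$

Section 2 defines the problem, and Section 3 examines what one or two clusterings achieve. Section 4 contains the main results and Section 5 the algorithm. The appendices contain the proofs omitted from the main text.

## 2 Simultaneous Wasserstein Homogeneity

### 2.1 Definition of the objectives

**Definition 2.1 (Homogeneity ratio).** For an assignment $\chi$, let
$$\mathcal H_p(\chi)=\Big(\frac1c\sum_{q=1}^c\mathcal W_p^p(X_q,X)\Big)^{1/p},\qquad \rho_p(\chi)=\frac{\mathcal H_p(\chi)}{\min_{\chi'}\mathcal H_p(\chi')}.$$
Here $\mathcal H_\infty=\max_q\mathcal W_\infty(X_q,X)$ and $0/0=1$.

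Minimizing $\mathcal H_2$ is the WHOMP problem. In proofs we use the rescaled objective $J_p=N^{1/p}\mathcal H_p$.

**Definition 2.2 (Stratifications and transversals).** Fix a finite set of candidate centres containing the data. A *stratification* $P$ is a partition of $[N]$ into $K$ blocks of size $c$, together with a centre for each block. Let $r_P(i)$ be the distance from $x_i$ to the centre of its block, and put
$$B_p=\min_P\|r_P\|_p .$$
An assignment is *transversal* to $P$ if each arm contains exactly one unit of each block.

In Euclidean space we include the centroids of all sets of $c$ units among the candidates. An optimal stratification for $p=2$ is then a balanced K-means solution, and its transversals form the family $\mathcal Q(P)$ of [1].

### 2.2 Basic guarantees

Each exponent controls the imbalance of a different class of outcomes.

**Proposition 2.1 (Outcome imbalance).** Suppose that $G_i\ge0$ and $|f(x_i)-f(x_j)|\le\frac12(G_i+G_j)\,d(x_i,x_j)$ for all $i,j$. If $1/p+1/p^*=1$, then
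$$\frac1c\sum_q\Big|\int f\,dX_q-\int f\,dX\Big|\le N^{-1/p^*}\|G\|_{p^*}\,\mathcal H_p(\chi).$$

*Proof.* See Appendix A.

Thus $\mathcal H_1$ is paired with the largest slope of the outcome, $\mathcal H_2$ with its root mean square slope, and $\mathcal H_\infty$ with its average slope. A trial with several endpoints may need all three.

**Lemma 2.1 (Stratifications control the objective).** Let $p\in[1,\infty]$, let $\chi$ be an assignment, and let $P$ be a stratification.

(a) $J_p(\chi)\ge B_p$.

(b) If $\chi$ is transversal to $P$, then $J_p(\chi)\le2\|r_P\|_p$.

(c) If a permutation $\pi$ preserves each block of $P$ and fixes every index outside $U$, then $|J_p(\chi\circ\pi)-J_p(\chi)|\le2\|r_P\mathbf 1_U\|_p$.

In particular, $B_p\le\min_\chi J_p(\chi)\le2B_p$.

*Proof.* See Appendix A.

If some $B_p$ vanishes, one assignment has zero cost for all exponents. We therefore assume $B_p>0$ from now on.

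## 3 Comparison with Stratified Partition Methods

### 3.1 One stratification

With a single covariate, the exponents do not conflict.

**Proposition 3.1 (No trade-off on the line).** For data in $\mathbb R$, form blocks of $c$ consecutive order statistics. Every transversal of these blocks has $\rho_p=1$ for all $p\in[1,\infty]$.

*Proof.* See Appendix B.

In a general space, let $P$ be optimal for the exponent $p_0$. Applying (2) twice and then Lemma 2.1, we find that every transversal of $P$ satisfies
$$\rho_p\le2N^{|1/p-1/p_0|}. \tag{3}$$
For $p_0=2$ this is at most $2\sqrt N$. The algorithm WHOMP Random of [1], which draws a uniform transversal, can lose a factor of this order.

**Example 3.1 (A square-root loss).** Let $c=2$ and $m\ge2$. Take $m^2+1$ consecutive vertices of a regular $(m^2+2m)$-gon with unit sides. Put one unit at each of the two end vertices and two at each of the others, so that $N=2m^2$. With an exact K-means solution, WHOMP Random has $\mathbb E\rho_1\ge(m^2-1)/(8m)$. See Appendix B.

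### 3.2 Two stratifications

**Proposition 3.2 (Two objectives are compatible).** Any two stratifications have a common transversal. Hence for any $p,p'$ some assignment has $\rho_p\le2$ and $\rho_{p'}\le2$.

*Proof.* Form a bipartite multigraph on the blocks of the two stratifications, with one edge for each unit. It is $c$-regular, so it has a proper edge colouring with $c$ colours by König's theorem [13]. Take the colours as arms and apply Lemma 2.1. ∎

By (3), the choice $p=4/3$, $p'=4$ gives the bound $2N^{1/4}$ for every exponent. Three stratifications need not have a common transversal, as the three pairings of four units show. To improve the bound we need another construction.

## 4 Going Beyond Two Stratifications

### 4.1 Characterization of attainable trade-offs

For three exponents $p_0>p_1>p_2$, write
$$a=\frac1{p_1}-\frac1{p_0},\qquad b=\frac1{p_2}-\frac1{p_1}.$$
For a nonempty set $\Pi\subseteq[1,\infty]$, define
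$$\gamma(\Pi)=\sup\frac{ab}{2(a+b)},$$
where the supremum is over triples in $\Pi$, and $\gamma(\Pi)=0$ if $|\Pi|\le2$. For example, $\gamma([1,\infty])=\gamma(\{1,2,\infty\})=1/8$ and $\gamma([1,2])=1/16$.

**Theorem 4.1 (Simultaneous homogeneity).** Consider any data set in any metric space, with any number of arms.

(i) Let $\Pi$ be finite, and let the tolerances $R_p\ge1$, $p\in\Pi$, satisfy
$$R_{p_0}^{\,b}\,R_{p_1}^{\,a+b}\,R_{p_2}^{\,a}\ge N^{ab} \tag{4}$$
for every triple $p_0>p_1>p_2$ in $\Pi$. Then some assignment has $\rho_p\le2^{|\Pi|+1}R_p$ for all $p\in\Pi$. If $|\Pi|=3$, the constant may be taken to be 6.

(ii) For every $\Pi$, finite or infinite, some assignment has $\rho_p\le500\,N^{\gamma(\Pi)}$ for all $p\in\Pi$.

For $\Pi=\{1,2,\infty\}$, condition (4) reads $R_1R_2^2R_\infty\ge\sqrt N$.

The proof uses two lemmas. The first combines a sequence of stratifications into one assignment. Its bound involves one stratification in full and only a chosen part of each of the others.

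**Lemma 4.1 (Splicing).** Let $s\ge0$, let $P_0,\dots,P_{s+1}$ be stratifications with radius vectors $r_0,\dots,r_{s+1}$, and let $\Lambda_1,\dots,\Lambda_s\subseteq[N]$. There are an assignment $\chi$ and sets $U_0=\emptyset,U_1,\dots,U_s$ with $|U_k|\le2|\Lambda_k|+2|U_{k-1}|$ such that, for all $p$ and all $0\le j\le s$,
$$J_p(\chi)\le2\min\{\|r_j\|_p,\|r_{j+1}\|_p\}+2\sum_{k=1}^{j}\|r_k\mathbf 1_{U_k}\|_p+2\sum_{k=j+1}^{s}\|r_k\mathbf 1_{[N]\setminus\Lambda_k}\|_p. \tag{5}$$
If $s=1$, then $\chi$ is transversal to $P_1$.

The second lemma selects the exponents whose stratifications are spliced. It uses the variable $\theta=1/p$.

**Lemma 4.2 (Choice of anchors).** Let $\Theta\subset[0,1]$ be finite and nonempty. Let $F:\Theta\to\mathbb R$ be such that both $F(\theta)$ and $\theta-F(\theta)$ are nondecreasing. Let $g:\Theta\to[0,\infty)$ satisfy
$$b\,g(\theta-a)+(a+b)\,g(\theta)+a\,g(\theta+b)\ge ab \tag{6}$$
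whenever $a,b>0$ and $\theta-a,\theta,\theta+b\in\Theta$. Let $\Phi$ be the greatest convex function on $[\min\Theta,\max\Theta]$ with $\Phi\le F+g$ on $\Theta$. Say that $\alpha$ *covers* $\theta$ if
$$F(\alpha)+(\theta-\alpha)_+\le F(\theta)+g(\theta).$$
Then there is a set of *anchors* in $\{\alpha\in\Theta:F(\alpha)\le\Phi(\alpha)\}$ such that each $\theta\in\Theta$ is covered by the largest anchor at most $\theta$ or by the smallest anchor at least $\theta$. If $g$ is constant, eight anchors suffice.

Both lemmas are proved in Appendix C.

*Proof of Theorem 4.1.* First let $\Pi$ be finite. Put $\Theta=\{1/p:p\in\Pi\}$ and
$$F(1/p)=\log_NB_p,\qquad g(1/p)=\log_NR_p.$$
By (2) and (4), Lemma 4.2 applies. Let $\alpha_0<\dots<\alpha_{s+1}$ be the anchors, and let $P_k$ be optimal for the exponent $1/\alpha_k$. By (2),
$$\|r_k\|_p\le R_pB_p\quad\text{whenever }\alpha_k\text{ covers }1/p. \tag{7}$$
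If there is only one anchor, any transversal of its stratification suffices. So assume $s\ge0$.

For $1\le k\le s$, write a supporting line of $\Phi$ at $\alpha_k$ in the form $\theta\mapsto\log_N(h_kn_k^\theta)$, with real $h_k,n_k>0$. Convexity gives $n_1\le\dots\le n_s$. Since $F(\alpha_k)\le\Phi(\alpha_k)$ and $\Phi\le F+g$,
$$\|r_k\|_{1/\alpha_k}\le h_kn_k^{\alpha_k},\qquad h_kn_k^{1/p}\le R_pB_p\quad(p\in\Pi). \tag{8}$$

Apply Lemma 4.1 with $\Lambda_k=\{i:r_k(i)>h_k\}$. As $\alpha_k>0$, Markov's inequality and (8) give $|\Lambda_k|\le n_k$. By induction, $|U_k|\le(2^{k+1}-2)n_k$.

Fix $p\in\Pi$ and let $\theta=1/p$. If $\theta\ge\alpha_k$, Hölder's inequality gives
$$\|r_k\mathbf 1_{U_k}\|_p\le|U_k|^{\theta-\alpha_k}\|r_k\|_{1/\alpha_k}\le(2^{k+1}-2)\,h_kn_k^\theta.$$
If $\theta\le\alpha_k$, we use that $r_k\le h_k$ outside $\Lambda_k$ to get
$$\|r_k\mathbf 1_{[N]\setminus\Lambda_k}\|_p\le h_k^{1-\theta/\alpha_k}\|r_k\|_{1/\alpha_k}^{\theta/\alpha_k}\le h_kn_k^\theta.$$

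Let $j$ be the number of indices $k\in\{1,\dots,s\}$ with $\alpha_k\le\theta$. One of $\alpha_j,\alpha_{j+1}$ covers $\theta$. The first estimate applies for $k\le j$ and the second for $k>j$. Hence (5), (7) and (8) yield
$$J_p(\chi)\le\Big(2+2\sum_{k=1}^s(2^{k+1}-2)\Big)R_pB_p=(2^{s+3}-4s-6)\,R_pB_p.$$
Since $s\le|\Pi|-2$, Lemma 2.1(a) proves (i).

The constant tolerance $R_p=N^{\gamma(\Pi)}$ satisfies (4). In this case $s\le6$, so the constant above is at most 482. Thus the bound in (ii) can be met on every finite subset of $\Pi$. There are finitely many assignments. If each violated the bound at some exponent, these exponents would form a finite subset on which it cannot be met. This proves (ii). ∎

### 4.2 Sharpness of the trade-off

**Theorem 4.2 (The triple condition is necessary).** For each $c\ge2$ there is $\varepsilon_c\in(0,1]$ such that the following hold whenever $c$ divides $N$.

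(i) Let $p_0>p_1>p_2$, and let $R_{p_0},R_{p_1},R_{p_2}\ge1$ satisfy $R_{p_0}^{\,b}R_{p_1}^{\,a+b}R_{p_2}^{\,a}\le N^{ab}$. There is a data set of size $N$ in Euclidean $\mathbb R^3$ on which every assignment has $\rho_{p_k}\ge\varepsilon_cR_{p_k}$ for some $k$.

(ii) There is a data set of size $N$ in the Euclidean plane on which every assignment has $\max\{\rho_1,\rho_2,\rho_\infty\}\ge\varepsilon_cN^{1/8}$.

Taking equal tolerances in Theorem 4.2(i) and combining with Theorem 4.1(ii) answers our question.

**Corollary 4.1 (The price of not choosing an exponent).** For every nonempty $\Pi\subseteq[1,\infty]$,
$$\varepsilon_cN^{\gamma(\Pi)}\le\sup_{\text{data}}\ \min_\chi\ \sup_{p\in\Pi}\rho_p(\chi)\le500\,N^{\gamma(\Pi)}.$$

Both examples in Theorem 4.2 are *closed chains*: cyclically ordered lists of distinct sites, with marked sites $u_1,v_1,\dots,u_c,v_c$ in that order. Indices are taken modulo $c$, and a *gap* is a pair of consecutive sites. We call the stretch from $u_i$ to $v_i$ *coarse* and the stretch from $v_i$ to $u_{i+1}$ *fine*.

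Put one unit at each $u_i$, put $c-1$ units at each $v_i$, and put $c$ units at every other site. To reach a prescribed $N$, add a multiple of $c$ further units at one site.

There are three ways to make every multiplicity divisible by $c$:

- (M0) Move one unit backward across each gap of each fine stretch.
- (M1) Move one unit forward across each gap of each coarse stretch.
- (M2) Move one unit from each of $u_2,\dots,u_c$ to $u_1$, and one unit from $v_1$ to each of $v_2,\dots,v_c$.

No unit needs to move twice. Each recipe therefore gives a stratification whose nonzero radii are the distances moved.

Now cut one gap in every stretch. This divides the chain into arcs $E_i\ni u_i$ and $E_i'\ni v_i$, and defines three partitions of the sites:
$$\mathcal A_0=\{E_i'\cup E_{i+1}\}_{i},\qquad\mathcal A_1=\{E_i\cup E_i'\}_{i},\qquad\mathcal A_2=\Big\{\bigcup_iE_i,\ \bigcup_iE_i'\Big\}.$$
The partition $\mathcal A_0$ uses only the coarse cuts, and $\mathcal A_1$ uses only the fine cuts.

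**Lemma 4.3 (Divisibility obstruction).** Let the cuts be random, and let $\tau_0,\tau_1,\tau_2>0$. Suppose that, for each $k$, two sites at distance $\delta<\tau_k$ are separated by $\mathcal A_k$ with probability at most $(\delta/\tau_k)^{p_k}$. This bound means zero when $p_k=\infty$. Then every assignment has $J_{p_k}\ge\tau_k/(3c)$ for some $k$.

The proof is in Appendix C, as is the planar construction for Theorem 4.2(ii). For part (i), we wind the chain $c$ times around a torus.

*Proof of Theorem 4.2(i).* Write $\theta_k=1/p_k$. The hypothesis implies $R_{p_k}\le N$ for each $k$. Since every ratio is at least 1, we may assume $N\ge2c^2$.

*Parameters.* Put $n=\lfloor N/(2c^2)\rfloor$ and $\eta=\log_Nn$. Let $S_0=R_{p_0}^\eta$ and $S_2=R_{p_2}^\eta$, and define $S_1$ by
$$S_0^bS_1^{a+b}S_2^a=n^{ab}.$$
Then $S_1\ge R_{p_1}^\eta$. Hence each $S_k$ is at least 1, and
$$S_k\ge R_{p_k}\,n/N\ge R_{p_k}/(4c^2).$$

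Set $M=(S_1S_2)^{1/b}$, so that $S_0S_1M^a=n^a$. It follows that $1\le M\le n$, $S_0\le n^a$ and $S_2\le n^b$. Define
$$m=\lceil M\rceil,\qquad w=n^{\theta_1},\qquad h=\frac{w}{S_1M^{\theta_1}}.$$
Since $M\le m\le2M$, these choices give
$$\min\{w,\,hm^{\theta_0}\}\ge S_0n^{\theta_0},\qquad hm^{\theta_1}\le\frac{2w}{S_1},\qquad\min\{hm^{\theta_2},\,n^{\theta_2}\}\ge S_2w. \tag{9}$$

*The data.* Divide a base circle of length $\ell=mh+n$ into $m$ coarse gaps of length $h$, followed by $n$ fine gaps of length 1. The chain is its $c$-fold cover $\mathbb R/c\ell\mathbb Z$. Before padding, it carries at most $c^2(m+n)\le N$ units. Map it into the torus $(\mathbb R/\ell\mathbb Z)\times(\mathbb R/w\mathbb Z)$, with the maximum metric, by
$$z\mapsto\big(z,\ zw/(c\ell)\big).$$
This map is 1-Lipschitz because $w\le n\le\ell$.

Write the difference of two parameters as $j\ell+y$, with $j\in\mathbb Z$ and $|y|\le\ell/2$. If $c\nmid j$, the second coordinates are at least $w/(2c)$ apart. Consequently, sites at distance $\delta<w/(2c)$ are joined by an arc of the chain of length at most $\delta$.

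Recipes (M0), (M1) and (M2) give, respectively,
$$B_{p_0}\le cn^{\theta_0},\qquad B_{p_1}\le2cw/S_1,\qquad B_{p_2}\le cw. \tag{10}$$

*The cuts.* Choose one coarse gap and one fine gap of the base circle uniformly at random, and cut all their lifts. An arc of length $\delta$ between sites contains at most $\lfloor\delta/h\rfloor\le(\delta/h)^p$ coarse gaps and at most $\lfloor\delta\rfloor\le\delta^p$ fine gaps. The probabilities that it contains a coarse cut or a fine cut are therefore at most
$$\Big(\frac{\delta}{hm^{1/p}}\Big)^p\qquad\text{and}\qquad\Big(\frac{\delta}{n^{1/p}}\Big)^p,$$
respectively. If $\delta<h$, it contains no coarse cut, which handles $p_0=\infty$.

For $\mathcal A_0$ and $\mathcal A_1$, apply these bounds to arcs of the chain. The partition $\mathcal A_2$ depends only on the projection to the base circle, which is 1-Lipschitz, so for it we add the two bounds on the base circle. By (9), Lemma 4.3 applies with
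$$\tau_0=\frac{S_0n^{\theta_0}}{2c},\qquad\tau_1=\frac w{2c},\qquad\tau_2=\frac{S_2w}2.$$
By (10) and Lemma 2.1, every assignment has $\rho_{p_k}\ge S_k/(24c^3)$ for some $k$.

Finally, the flat torus is bi-Lipschitz equivalent, with an absolute constant, to the torus of revolution in $\mathbb R^3$ with radii $\ell$ and $w/2$. Passing to this embedding changes each ratio by at most an absolute factor. ∎

### 4.3 The trade-off among K-means transversals

A practitioner may wish to stay within the family $\mathcal Q(P)$ of [1]. That family contains a trade-off between the two extreme exponents.

**Corollary 4.2 (Average distance against largest distance).** Let $P$ be optimal for $p=2$. For every $R\in[1,\sqrt N]$, some transversal of $P$ satisfies
$$\rho_2\le2,\qquad\rho_\infty\le4R,\qquad\rho_1\le5\sqrt N/R.$$

*Proof.* Apply Lemma 4.1 with $s=1$ and $P_1=P$, taking $P_0$ optimal for $p=\infty$ and $P_2$ optimal for $p=1$. Let $\Lambda_1=\{i:r_P(i)>RB_\infty\}$. The resulting assignment is transversal to $P$, so $\rho_2\le2$.

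With $j=0$, (5) gives $J_\infty\le(2+2R)B_\infty$. Since $B_2\le\sqrt NB_\infty$, we have $|U_1|\le2N/R^2$. With $j=1$, Cauchy–Schwarz and $B_2\le B_1$ give $J_1\le(2+2\sqrt{2N}/R)B_1$. ∎

Theorem 4.2(i), with $R_2=3/\varepsilon_c$, shows that the product of the last two guarantees cannot be of smaller order than $\sqrt N$.

## 5 Algorithm Design

The proof of Theorem 4.1 gives the following procedure.

**Algorithm 1: Spliced homogeneity partition**

**Input:** the data, a finite set $\Pi$, tolerances satisfying (4), and a finite library of stratifications.

1. For each $p\in\Pi$, find the member of the library minimizing $\|r_P\|_p$. Use these minima to define $F$.
2. Compute $\Phi$. Start with the anchors $\{F\le\Phi\}$, and delete anchors while every exponent remains covered. If only one remains, return a transversal of its stratification.
3. Compute a common transversal for each pair of consecutive anchor stratifications by bipartite edge colouring.
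4. Read the thresholds $h_k$ from supporting lines of $\Phi$, and splice as in Appendix C.1.

**Output:** the assignment, with the arm labels permuted uniformly at random.

The final relabelling changes no objective, and it gives each unit probability $1/c$ of receiving each treatment.

The procedure uses polynomially many real operations. It bounds $J_p$ in terms of the best member of the library for $p$. Approximate clusterings can therefore be used, and their approximation factor multiplies the guarantee.

To treat all exponents, take values of $1/p$ on a grid of mesh at most $1/\log_2(cN)$. By (1), for $p\le p'$,
$$\mathcal H_p\le\mathcal H_{p'}\le(cN)^{1/p-1/p'}\mathcal H_p,$$
so the grid costs at most another factor 2. For two arms, optimal stratifications are minimum-cost or bottleneck perfect matchings [17]. The entire $O(N^{1/8})$ construction is then polynomial.

## Future Directions

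- **Many arms.** The upper bound is uniform in $c$, but the constant in the lower bound is not. The sharp order when $c$ grows with $N$ remains open.
- **Other exponents in the plane.** We prove planar sharpness for sets containing $\{1,2,\infty\}$. For general triples our examples use three dimensions.
- **Typical data.** Our lower bounds use specially constructed data. It would be useful to know which sampling models admit a constant factor for all exponents.

## Appendix A: Proofs of Results in Section 2

### A.1 Proof of Proposition 2.1

Let $T_q$ attain the minimum in (1), and draw $(q,i)$ uniformly from $[c]\times[N]$. Both $i$ and $T_q(i)$ are uniform on $[N]$. The left side of the claim is at most
$$\mathbb E\Big[\tfrac12\big(G_i+G_{T_q(i)}\big)\,d(x_i,x_{T_q(i)})\Big].$$
The distance in this expression has $L^p$ norm $\mathcal H_p(\chi)$. Hölder's inequality finishes the proof. ∎

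### A.2 Proof of Lemma 2.1

We treat finite $p$. The case $p=\infty$ follows on replacing sums by maxima. Note that $J_p^p=K\sum_q\mathcal W_p^p(X_q,X)$.

(a) The fibres of a map $T$ in (1) form a stratification with centres in arm $q$. Hence $N\mathcal W_p^p(X_q,X)\ge B_p^p$ for each $q$. Average over $q$.

(b) Let $Y$ be the empirical law of the $K$ centres. Sending each unit to its centre gives
$$K\sum_q\mathcal W_p^p(X_q,Y)\le\|r_P\|_p^p,\qquad Kc\,\mathcal W_p^p(Y,X)\le\|r_P\|_p^p.$$
Apply the triangle and Minkowski inequalities.

(c) The permutation $\pi$ maps each arm of $\chi\circ\pi$ onto the corresponding arm of $\chi$. By the same two inequalities, the objectives differ by at most $\|(d(x_i,x_{\pi(i)}))_i\|_p$. These distances vanish outside $U$ and are at most $r_P(i)+r_P(\pi(i))$ on $U$. Since $\pi(U)=U$, the claim follows. ∎

## Appendix B: Proofs of Results in Section 3

### B.1 Proof of Proposition 3.1

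Index the data in increasing order, and let $I_1,\dots,I_K$ be the consecutive blocks. For finite $p$, put $\varphi_k(y)=\sum_{i\in I_k}|y-x_i|^p$. Monotone transport is optimal on the line, so
$$c\,J_p(\chi)^p=\sum_i\varphi_{k(i)}(x_i),$$
where $k(i)$ is the rank of $i$ within its arm. Each rank occurs $c$ times.

For $k<k'$, convexity shows that $\varphi_{k'}-\varphi_k$ is nonincreasing. Exchanging two ranks that are out of order therefore never increases the sum. So the sum is smallest when $k(i)=k$ on $I_k$, which holds for every transversal. Letting $p\to\infty$ gives the remaining case. ∎

### B.2 Details of Example 3.1

For $c=2$, balanced K-means minimizes the sum of squared distances within pairs. View a pairing as a multigraph on the occupied vertices. Only the two end vertices have odd degree, so a path joins them.

A chord whose shorter arc has $k$ sides has length at least $2k/\pi$. Its squared length exceeds $k$ for $k\ge3$ by this bound, and for $k=2$ by direct calculation. A chord whose shorter arc passes through the unoccupied part of the polygon has squared length at least $(4m/\pi)^2>m^2$. If the path has no such chord, its arcs cover all $m^2$ sides between the end vertices. Thus the minimum is $m^2$, and it is attained only by pairing consecutive vertices along the whole chain.

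In a uniform transversal of this pairing, the two units at an interior vertex share an arm with probability $1/2$. If this happens at $Z$ vertices, each arm is at total variation distance at least $Z/N$ from $X$. Distinct vertices are at least 1 apart, so $J_1\ge Z$ and $\mathbb EJ_1\ge(m^2-1)/2$.

Pairing the two end units with each other, and all coincident units with each other, gives $B_1\le2m$. Hence $\min J_1\le4m$, and the claim follows. ∎

## Appendix C: Proofs of Results in Section 4

### C.1 Proof of Lemma 4.1

We write composition as a product. For $0\le k\le s$, let $\chi_k$ be a common transversal of $P_k$ and $P_{k+1}$. For $1\le k\le s$, both $\chi_{k-1}$ and $\chi_k$ are bijective on each block of $P_k$. Hence
$$\chi_{k-1}=\chi_k\pi_k$$
for a permutation $\pi_k$ preserving those blocks. Define recursively
$$V_k=\Lambda_k\cup U_{k-1},\qquad U_k=V_k\cup\pi_k(V_k).$$
The sets $U_k$ increase with $k$ and satisfy the stated size bound.

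Define a permutation $\lambda_k$ as follows. It agrees with $\pi_k$ on $V_k$ and is the identity outside $U_k$. Within each block of $P_k$, it maps $U_k\setminus V_k$ bijectively onto $U_k\setminus\pi_k(V_k)$. This is possible because the two sets meet each block in equally many indices.

Put $\sigma_k=\lambda_k^{-1}\pi_k$. Both $\lambda_k$ and $\sigma_k$ preserve the blocks of $P_k$, and $\sigma_k$ fixes $V_k$ pointwise. In particular, $\sigma_k$ moves only indices outside $\Lambda_k$. For $i<k$, the permutation $\lambda_i$ moves only indices in $U_i\subseteq V_k$, so it commutes with $\sigma_k$.

Define $\chi=\chi_s\lambda_s\cdots\lambda_1$. We claim that
$$\chi\,\sigma_s\cdots\sigma_{j+1}=\chi_j\,\lambda_j\cdots\lambda_1\qquad(0\le j\le s). \tag{11}$$
For $j=s$ this is the definition. If it holds for some $j\ge1$, multiply on the right by $\sigma_j$. By commutation, the right side becomes
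$$\chi_j\lambda_j\sigma_j\,\lambda_{j-1}\cdots\lambda_1=\chi_{j-1}\,\lambda_{j-1}\cdots\lambda_1.$$
This proves (11) by downward induction.

Now apply Lemma 2.1(c) to each permutation in (11), and Lemma 2.1(b) to $\chi_j$. The result is (5). If $s=1$, then $\chi=\chi_1\lambda_1$ is transversal to $P_1$. ∎

### C.2 Proof of Lemma 4.2

Put $\Delta(\alpha,\theta)=F(\alpha)+(\theta-\alpha)_+-F(\theta)$, so that $\alpha$ covers $\theta$ exactly when $\Delta(\alpha,\theta)\le g(\theta)$. The two monotonicity assumptions imply that $\Delta(\alpha,\theta)\le|\theta-\alpha|$. They also imply that $\Delta(\alpha,\theta)$ does not increase as $\alpha$ moves toward $\theta$. It therefore suffices to cover each $\theta$ by some anchor, since the nearest anchor on the same side then covers it too.

We first show that the set $\{F\le\Phi\}$ covers $\Theta$. Its members cover themselves. Suppose that $F(\theta)>\Phi(\theta)$. Then $\theta$ lies strictly between two points $\theta-a,\theta+b\in\Theta$ at which $\Phi=F+g$, and between which $\Phi$ is affine. Both points belong to $\{F\le\Phi\}$. If neither covers $\theta$, then
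$$F(\theta)-F(\theta-a)<a-g(\theta),\qquad F(\theta+b)-F(\theta)>g(\theta).$$
Together with (6), this gives
$$\begin{aligned}(a+b)\big(F(\theta)-\Phi(\theta)\big)&=b\big(F(\theta)-F(\theta-a)\big)-a\big(F(\theta+b)-F(\theta)\big)-b\,g(\theta-a)-a\,g(\theta+b)\\&<ab-(a+b)g(\theta)-b\,g(\theta-a)-a\,g(\theta+b)\le0,\end{aligned}$$
a contradiction.

Take as anchors an inclusion-minimal covering subset $\alpha_0<\alpha_1<\cdots$ of $\{F\le\Phi\}$. Suppose now that $g$ is constant. Each interior anchor $\alpha_k$ covers some $\theta$ that no other anchor covers. By the monotonicity of $\Delta$, this $\theta$ lies strictly between $\alpha_{k-1}$ and $\alpha_{k+1}$. It is more than $g$ away from both, so $\alpha_{k+1}-\alpha_{k-1}>2g$.

If there were at least nine anchors, then $a=\alpha_4-\alpha_0$ and $b=\alpha_8-\alpha_4$ would both exceed $4g$. This gives $ab>2g(a+b)$, contrary to (6). ∎

### C.3 Proof of Lemma 4.3

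Suppose that $J_{p_k}(\chi)<\tau_k/(3c)$ for $k=0,1,2$. Then the first arm satisfies $N^{1/p_k}\mathcal W_{p_k}(X_1,X)<\tau_k/3$. Let $T_k$ be an optimal map in (1) for this arm and the exponent $p_k$.

By a union bound, the probability that $\mathcal A_k$ separates some $x_i$ from $x_{T_k(i)}$ is less than $1/3$. Fix cuts for which none of these three events occurs. For a set $E$ of sites, let
$$\nu(E)=c\,\#\{i:\chi(i)=1,\ x_i\in E\}-\#\{i:x_i\in E\}.$$
Each $T_k$ is $c$-to-one and respects $\mathcal A_k$, so $\nu$ vanishes on every class of each $\mathcal A_k$.

The partitions $\mathcal A_0$ and $\mathcal A_1$ give $\nu(E_{i+1})=-\nu(E_i')=\nu(E_i)$. The partition $\mathcal A_2$ gives $\sum_i\nu(E_i)=0$. Hence $\nu(E_1)=0$. But the number of units in $E_1$ is congruent to 1 modulo $c$, so $\nu(E_1)\equiv-1\pmod c$. This is a contradiction. ∎

### C.4 Proof of Theorem 4.2(ii)

Implied constants in this proof depend only on $c$, and we may assume that $N$ is large.

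We use the von Koch curve with four pieces of ratio $4^{-5/8}$. Its natural parametrization $\kappa:[0,1]\to\mathbb R^2$ runs from $(0,0)$ to $(1,0)$ and stays in the triangle $0\le y\le\min\{x,1-x\}$. It satisfies (see [16])
$$|\kappa(z)-\kappa(z')|\asymp|z-z'|^{5/8}.$$

*The data.* Let $t$ be a positive multiple of 3. Put $L=t^5$, $w=t^4$, and $\omega(x)=w+\min\{x,L-x\}$ for $0\le x\le L$. For $1\le k\le2c$, *strand $k$* is the image under the bi-Lipschitz shear $(x,y)\mapsto(x,\,y+2k\,\omega(x))$ of the following sites:

- for odd $k$, the points $(jt,0)$ with $0\le j\le t^4$;
- for even $k$, the points $L\kappa(j/t^8)$ with $0\le j\le t^8$.

Strand $k$ runs from $(0,2kw)$ to $(L,2kw)$ and lies in the band $2k\,\omega(x)\le y\le(2k+1)\,\omega(x)$. On an even strand, sites $j$ steps apart are at distance $\asymp j^{5/8}$.

Join the strands by connectors carrying sites at unit spacing. For odd $k$, join the left ends of strands $k$ and $k+1$ vertically. For even $k<2c$, join their right ends vertically. Join the right ends of strands $2c$ and 1 by two horizontal segments and a vertical segment on the line $x=L+w$.

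The result is one closed chain. Its coarse stretches are the odd strands, traversed from left to right. Its fine stretches are the even strands with their connectors. It carries $O(t^8)$ units, so we may choose $t\asymp N^{1/8}$ and pad to size $N$. Recipes (M0), (M1) and (M2) give
$$B_\infty\lesssim1,\qquad B_2\lesssim t^3,\qquad B_1\lesssim t^4. \tag{12}$$

*Distances.* Divide each strand into thirds by index. A *turn* consists of a connector and the two adjacent outer thirds. There are $c$ left turns and $c$ right turns.

Since $\omega$ is 1-Lipschitz, a strand site with abscissa $x$ is at distance $\gtrsim\omega(x)$ from every other strand. The same separation of bands, together with the position of the last connector, shows that distinct turns on the same side are at distance $\gtrsim w$.

By the two properties of $\kappa$, every site outside the left turns has $x\gtrsim L$, and every site outside the right turns has $L-x\gtrsim L$. Consider two sites that are neither both in left turns nor both in right turns. If their distance is a sufficiently small multiple of $L$, then both have $\min\{x,L-x\}\gtrsim L$, so they lie on the same strand.

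*The cuts.* In each strand, cut a uniformly random gap of the middle third. The left turns then lie in the arcs $E_i$, and the right turns lie in the arcs $E_i'$. Two distinct sites at distance $\delta$ fall into one of the following cases.

1. They lie on one odd strand. Then $\delta\ge t$, and $\mathcal A_1$ does not separate them. The partition $\mathcal A_2$ separates them with probability at most $3\delta/t^5$.
2. They lie $j$ steps apart on one even strand. Then $\mathcal A_0$ does not separate them, and the other two partitions do so with probability at most $3j/t^8$. Moreover,
$$j/t^8\le j^{5/4}/t^8\lesssim(\delta/t^4)^2,\qquad j/t^8\le(j/t^8)^{5/8}\lesssim\delta/t^5.$$
3. They lie in one turn. Then no partition separates them.
4. They lie in distinct turns on the same side. Then $\delta\gtrsim t^4$, and $\mathcal A_2$ does not separate them.
5. Otherwise, $\delta\gtrsim t^5$.

Lemma 4.3 therefore applies with $(p_0,p_1,p_2)=(\infty,2,1)$ and $(\tau_0,\tau_1,\tau_2)=\varepsilon\,(t,t^4,t^5)$, for some $\varepsilon>0$ depending only on $c$. By (12) and Lemma 2.1, every assignment has
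$$\max\{\rho_1,\rho_2,\rho_\infty\}\gtrsim t\asymp N^{1/8}.\qquad∎$$
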